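\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\begin{document}

\title{Limits of stochastic linearization: a sharp factor of four for a class of integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic linearization predicts a neuron's spike-triggered average (STA) from its behavior below threshold. We determine how accurate this prediction can be for one-dimensional integrate-and-fire neurons in white noise, with spikes timed at the last crossing of the unstable fixed point. Suppose that the nonlinearity is convex with nondecreasing second derivative, and that the reset is at or below threshold and undershoots rest by at most a quarter of the distance from rest to threshold. Then, at every noise level, the area under the STA is between $1/4$ and $1$ times the area predicted by Kullback-Leibler linearization, and both constants are optimal. Over this class, no rule based on the subthreshold dynamics and voltage distribution can narrow the factor of four, or predict the amplitude of the STA at the spike to within any constant factor. For convex nonlinearities outside the class, the predicted area can have the wrong sign.
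\end{abstract}

The stimulus feature that a neuron selects is commonly summarized by its spike-triggered average (STA). The STA depends on the statistics of the input as well as on the neuron's dynamics, and it is hard to calculate even for simple models. Analytical results exist for the leaky integrate-and-fire model and in the weak-noise limit \citep{Paninski2006,Badel2008}. For nonlinear models at finite noise, the closely related linear response of the firing rate is known at high frequencies and can be computed numerically, one model at a time \citep{Fourcaud2003,Richardson2007,Ostojic2011}. There are also exact identities that relate the STA to the gain of the firing rate \citep{Hong2008}, and the response to spontaneous fluctuations \citep{Lindner2022}.

\citet{Famulare2009} proposed a more economical approach, which they developed further in \citet{Famulare2011}. One fits a linear model to the steady state of the neuron below threshold, and uses the exponential STA of that model as the prediction. This technique, \emph{stochastic linearization}, needs a fitting criterion, and they tried two. The Kullback-Leibler divergence ($D_{KL}$) worked for the exponential integrate-and-fire model (EIF) but gave an STA that was much too large for the quadratic model (QIF). An energy criterion worked for the QIF and failed for the EIF. These comparisons were made by simulation, and we know of no error bound for either criterion.

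Here we ask two questions. How wrong can stochastic linearization be? And how much could be gained from a better criterion? An exponential STA is fixed by its area and its amplitude, and we answer both questions for both quantities. We keep the setting of \citet{Famulare2009}: the input is white noise, and spikes are timed at the last crossing of the unstable fixed point. We work with a class of \emph{admissible} models that contains both of theirs. These have a convex nonlinearity with nondecreasing second derivative, and a reset that is not far below rest.

Our main findings are:
\begin{itemize}
\item For every admissible model and every noise level, the $D_{KL}$ criterion overestimates the area, by a factor less than four. The QIF with strong noise and a tall spike approaches this factor.
\item The factor of four cannot be narrowed. Two admissible models that look the same below threshold can have areas whose ratio approaches four, and amplitudes whose ratio is unbounded. Their subthreshold voltage distributions are identical if the reset is at threshold, and asymptotically identical otherwise.
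\item Convexity alone gives no guarantee. For the nonlinearity $|v|^q$ we find the error in closed form in the limit of strong noise and tall spikes. If $1<q<3/2$, the true area becomes negative.
\end{itemize}

\section{Models and methods}

We measure time in units of the membrane time constant and consider
\begin{equation}
\dot v=b(v)+s(t),\qquad b(v)=-v+f(v),\qquad s(t)\,dt=\sigma\,dW_t,
\end{equation}
where $W$ is a standard Brownian motion. On reaching the spike height $V_s<\infty$, the voltage is reset to $V_r$. Throughout, $f$ is convex and $C^1$ on $(-\infty,V_s]$, and $b$ has exactly two zeros: the resting potential $V_0$ and the dynamical threshold $V_{th}$, with $V_0<V_{th}<V_s$. We assume $V_r\le V_{th}$ and work in the steady state, with firing rate $R$.

A model is \emph{admissible} if, in addition, $f$ is $C^2$ and
\begin{equation}
f''\ \text{is nondecreasing},\qquad V_r\ge V_0-\tfrac14(V_{th}-V_0).
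\label{eq:admissible}
\end{equation}
The first condition holds for the QIF, $f=\alpha v^2$, and for the EIF, $f=g\,e^{(v-V_*)/g}$. The second holds for the parameters of \citet{Famulare2009}, which give $V_0\approx0$, $V_{th}\approx1$ and $V_r=-0.2$.

\subsection{Spike times and reverse correlation}

The time of a spike is the last time at which $v=V_{th}$ before the voltage reaches $V_s$. Since the stimulus is white, we filter it before averaging. For $\nu>0$, let
\[
Y_t=\int_{-\infty}^t e^{-\nu(t-t')}\,\sigma\,dW_{t'},
\]
and let $\hat s(\nu)$ be the mean of $Y_t$ over spike times. This is the Laplace transform of the STA, $\bar s(-t)$, over the times $t>0$ before the spike. The \emph{area} and the \emph{amplitude} of the STA are
\begin{equation}
A=\lim_{\nu\to0}\hat s(\nu),\qquad S=\lim_{\nu\to\infty}\nu\,\hat s(\nu).
\end{equation}
We will see that both limits exist. An exponential STA, $Se^{-kt}$, has area $A=S/k$, so we call $S/A$ the \emph{effective decay rate}.

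\subsection{Stochastic linearization}

Let $p_-$ be the steady-state density of $v$ conditioned on $v<V_{th}$, and let $E[\ldots]$ denote the average over $p_-$. Stochastic linearization replaces $b(v)$ by $-k_\sigma v+c_\sigma$. In continuous time, the resulting prediction of \citet{Famulare2009} is
\begin{equation}
\bar s(-t)\approx 2k_\sigma\left(V_{th}-\frac{c_\sigma}{k_\sigma}\right)e^{-k_\sigma t},\qquad t>0.
\end{equation}
Their discrete-time formula also has a singular final step, whose area vanishes with the time step.

The $D_{KL}$ criterion matches the mean and variance of $p_-$. In particular $c_\sigma/k_\sigma=E[v]$, so it predicts the area
\begin{equation}
A_{KL}=2\left(V_{th}-E[v]\right).
\end{equation}
The energy criterion instead minimizes $E[(\tfrac12(1-k_\sigma)v^2+c_\sigma v-F(v))^2]$, where $F(v)=\int_0^v f$.

To cover every criterion of this kind, we define a \emph{subthreshold rule} to be any function of
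\[
\sigma,\quad V_r,\quad V_s,\quad f\ \text{restricted to}\ (-\infty,V_{th}],\quad p_-
\]
that returns a positive prediction $A'$ for the area. The rule need not involve a linear model. Its \emph{spread} is $\sup(A/A')/\inf(A/A')$, taken over all admissible models and all $\sigma>0$. Rules for the amplitude and for the effective decay rate are defined in the same way.

\section{Results}

The first result is a guarantee for the $D_{KL}$ criterion.

\begin{theorem}\label{thm:four}
For every admissible model and every $\sigma>0$,
\[
\frac14<\frac{A}{A_{KL}}<1 .
\]
\end{theorem}

The second shows that both constants are optimal, and that no other subthreshold rule has a smaller spread.

\begin{theorem}\label{thm:lower}
Fix $V_r\in[-\frac14,1]$. For $\sigma>1$, take $V_s=\sigma$ and consider the two admissible models
\[
f_1(v)=v^2,\qquad f_2(v)=v^2+(v-1)_+^3 ,
\]
which agree below their common threshold $V_{th}=1$. As $\sigma\to\infty$, the ratio $A/A_{KL}$ tends to $1/4$ for the first model and to $1$ for the second, while $A_2/A_1\to4$ and $S_2/S_1\to\infty$. The two densities $p_-$ coincide if $V_r=1$, and otherwise their total variation distance tends to zero. Consequently:
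\begin{enumerate}
\item[(i)] Every subthreshold rule for the area has spread at least $4$. Every subthreshold rule for the amplitude or the effective decay rate has infinite spread.
\item[(ii)] Restrict to admissible models with $V_0=0$, $V_{th}=1$ and the given reset. Suppose that a rule sees $p_-$ only through a fixed finite number of independent samples, and that $0<c_1\le A/A'\le c_2<\infty$ with probability at least $2/3$ for every such model and every $\sigma$. Then $c_2\ge4c_1$. For the amplitude and the effective decay rate, no such constants exist.
\end{enumerate}
\end{theorem}

The $D_{KL}$ criterion therefore has the smallest possible spread for the area. We will also see that the energy criterion has infinite spread.

The third result shows what happens when the onset of the spike is more gradual than quadratic.

\begin{theorem}\label{thm:power}
Let $f(v)=|v|^q$ with $q>1$, and fix $V_r\le1$. If $\sigma\to\infty$ and $V_s/\sigma^{2/(q+1)}\to\infty$, then
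\[
\frac{A}{A_{KL}}\to1-\frac1\kappa-\frac1{\kappa^2},\qquad \kappa=1+2\cos\frac{\pi}{q+1}.
\]
The limit is $1/4$ for $q=2$, zero for $q=3/2$, and negative for $q<3/2$.
\end{theorem}

Finally, we relate the area to the gain of the firing rate with respect to a constant input $\mu$. When spiking depends only on past input, the area of the STA equals $\sigma^2\partial_\mu\ln R$ \citep[equation 4]{Hong2008}. A last crossing also depends on later input, and the identity becomes a pair of inequalities.

\begin{corollary}\label{cor:gain}
For every admissible model and every $\sigma>0$,
\[
A<\sigma^2\,\partial_\mu\ln R\,\big|_{\mu=0}<5A,
\]
and both constants are optimal.
\end{corollary}

\section{Bounding the STA at finite noise}

The argument has three steps. We first express $A$ exactly as $A_{KL}$ corrected by a term due to the reset and two terms due to the passage from threshold to the peak of the spike. We then bound the latter two by comparison with a purely quadratic drift. This comparison becomes monotone once the voltage is replaced by a suitable coordinate. Last, we show that the width of the subthreshold distribution always outweighs these corrections.

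\subsection{The steady state in scaled units}

For a voltage scale $\lambda>0$, to be chosen later, put
\[
x=\frac{v-V_{th}}{\lambda},\qquad \beta(x)=\frac{2\lambda}{\sigma^2}\,b(V_{th}+\lambda x),\qquad B(x)=\int_0^x\beta .
\]
Measuring time in units of $2\lambda^2/\sigma^2$ gives $dx=\beta\,dt+\sqrt2\,dW$. The threshold is now $0$. We write $X$ for the spike height and $-r$ for the reset. Areas are measured in units of $\lambda$ and amplitudes in units of $\sigma^2/2\lambda$.

The steady-state density satisfies $\beta p-p'=R\,1_{x>-r}$ and $p(X)=0$. Its standard solution \citep{Fourcaud2003} is
\begin{equation}
p(x)=R\int_{\max(x,-r)}^X e^{B(x)-B(y)}\,dy .
\label{eq:p}
\end{equation}

Above threshold, for $0\le x<X$, define
\[
\ell(x)=\int_x^X e^{B(x)-B(y)}dy,\qquad
m(x)=\frac1{\ell(x)}\int_x^X (y-x)\,e^{B(x)-B(y)}dy .
\]
Write $\ell=\ell(0)$ and $m=m(0)$, and let
\begin{equation}
T=\int_0^X\ell(x)\,dx,\qquad H=\int_0^X\ell(x)\,\bigl(m-m(x)\bigr)\,dx .
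\end{equation}

Below threshold, let $\xi=-x$ and $\rho=\min(\xi,r)$, and define
\[
I(\xi)=\int_0^\rho e^{-B(-z)}dz,\qquad J(\xi)=\int_0^\rho z\,e^{-B(-z)}dz .
\]
Then $P(\xi)=p(-\xi)/p(0)=e^{B(-\xi)}(1+I/\ell)$. Set
\begin{equation}
N=\int_0^\infty P\,d\xi,\qquad
\delta=\frac1N\int_0^\infty \xi P\,d\xi,\qquad
Q=\frac1\ell\int_0^\infty e^{B(-\xi)}(mI+J)\,d\xi .
\end{equation}
In this notation $A_{KL}=2\delta$.

\subsection{The exact area and amplitude}

\begin{lemma}\label{lem:exact}
For every model of section 1, admissible or not, we have $S=2/\ell$ and $\sigma^2\partial_\mu\ln R=A+2m$ in scaled units, and
\begin{equation}
\frac A2=\frac{N\delta-Q-H/\ell}{N+T/\ell}.
\label{eq:area}
\end{equation}
\end{lemma}

\begin{proof}
We first replace the average over spikes by an average over the local time $\Lambda$ of $x$ at $0$. This is the classical treatment of last passage times \citep{Azema1972,Nikeghbali2006}. Consider one cycle, which starts at the reset and ends at time $\tau$ with $x_\tau=X$, and let $t_*$ be its spike time. The probability of reaching $X$ from $x$ without visiting $0$ is
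\[
g(x)=\frac1\ell\int_0^{x_+}e^{-B(y)}dy .
\]
By the It\^o-Tanaka formula, $g(x_t)-\Lambda_t/2\ell$ is a martingale during the cycle. For every stopping time $t'\le\tau$, therefore,
\[
\Pr(t_*>t')=1-\EE\,g(x_{t'})=\EE[\Lambda_\tau-\Lambda_{t'}]/2\ell .
\]
By the monotone class theorem, $\EE Z_{t_*}=\EE\int_0^\tau Z\,d\Lambda/2\ell$ for every nonnegative predictable $Z$. Summing over cycles gives, in the steady state,
\[
\hat s(\nu)=\EE\int_0^1Y\,d\Lambda\Big/\EE\int_0^1d\Lambda .
\]

Now let $\varphi(x)=\EE_x e^{-\nu\tau_0}$, where $\tau_0$ is the first time at which the process, resets included, is at $0$. Then $\varphi''+\beta\varphi'=\nu\varphi$ away from $0$, the derivative $\varphi'$ is bounded, and $\varphi(X)=\varphi(-r)$. So $\varphi(x_t)$ does not jump at resets. With $j=\frac12(\varphi'(0-)-\varphi'(0+))>0$, we have up to martingale increments
\[
d\varphi=\nu\varphi\,dt-j\,d\Lambda,\qquad d(Y\varphi)=2\varphi'\,dt-jY\,d\Lambda .
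\]
Taking steady-state expectations yields
\begin{equation}
\hat s(\nu)=\frac{2\int p\,\varphi'}{\nu\int p\,\varphi}.
\label{eq:laplace}
\end{equation}

\emph{The area.} Let $\theta(x)$ be the mean time to reach $X$. It satisfies
\[
\theta'(x)=-\int_{-\infty}^xe^{B(z)-B(x)}dz,\qquad \theta(-r)=1/R .
\]
The mean of $\tau_0$ is $\theta_0=\theta-\theta(0)+g/R$, since this function solves the backward equation with $\theta_0(0)=0$ and $\theta_0(X)=\theta_0(-r)$. We have $\int p\varphi'=\int p'(1-\varphi)$, and $(1-\varphi)/\nu$ increases to $\theta_0$ as $\nu\to0$. Hence $A=2\int p'\theta_0=-2\int p\,\theta_0'$. Inserting equation \ref{eq:p} and changing the order of integration gives
\begin{equation}
\frac A2=R\int_{-r}^Xdy\int_{-\infty}^ydx\,(y-x)\,e^{B(x)-B(y)}\;-\;m .
\label{eq:area2}
\end{equation}
The same double integral without the factor $y-x$ equals $1/R$. Adding $\mu$ to $\beta$ multiplies its integrand by $e^{-\mu(y-x)}$, so the first term of equation \ref{eq:area2} is $\partial_\mu\ln R$. Since $\sigma^2=2$ in scaled units, this proves the statement about the gain.

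Next move $m$ inside the double integral and divide by $R\ell$, noting that $1/R\ell=N+T/\ell$. The region $x>0$ contributes $-H/\ell$. For $x=-\xi<0$,
\[
\int_{-\rho}^X(y+\xi-m)\,e^{-B(y)}dy=\xi(\ell+I)-(mI+J),
\]
so the region $x<0$ contributes $N\delta-Q$. This proves equation \ref{eq:area}.

\emph{The amplitude.} The equation for $p$ gives $\int p\varphi'=R\int_{-r}^X\varphi-\int\beta p\varphi$. As $\nu\to\infty$, comparison with the exponentials $e^{-(\sqrt\nu\pm C)z}$, for a constant $C$, shows that $\varphi$ is concentrated in boundary layers, each of integral $(1+o(1))\nu^{-1/2}$. There is one layer on each side of $0$. If $r=0$ there is a third, just below $X$. In either case exactly two layers lie in $[-r,X]$. Since $\beta(0)=p(X)=0$,
\[
\sqrt\nu\int_{-r}^X\varphi\to2,\qquad \sqrt\nu\int\beta p\varphi\to0,\qquad \sqrt\nu\int p\varphi\to2p(0).
\]
Equation \ref{eq:laplace} now gives $S=2R/p(0)=2/\ell$.
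\end{proof}

\subsection{Power-law spike onset}

Take $B(x)=x^n$ on $[0,\infty)$ with $n>2$, and let $\kappa=1+2\cos(\pi/n)$. Then $\ell=\Gamma(1/n)/n$ and $\ell m=\Gamma(2/n)/n$. Substituting $x=zy$ in the double integrals, and using the beta integral and the reflection formula, we find
\begin{align*}
T&=\frac{\Gamma(2/n)}{n}\int_0^1\frac{dz}{(1-z^n)^{2/n}}
 =\ell^2\,\frac{\sin(\pi/n)}{\sin(2\pi/n)}=\frac{\ell^2}{\kappa-1},\\
mT-H&=\frac{\Gamma(3/n)}{n}\int_0^1\frac{(1-z)\,dz}{(1-z^n)^{3/n}}
 =\ell^2m\,\frac{\sin(2\pi/n)-\sin(\pi/n)}{\sin(3\pi/n)}=\frac{\ell^2m}{\kappa}.
\end{align*}
The second integral splits into two beta integrals for $n>3$, and its value $\ell^2m/\kappa$ extends to $n>2$ by analyticity in $n$. Thus $H=\ell^2m/(\kappa(\kappa-1))$.

The quadratic drift $\beta=3x^2$ will be our reference. For it, $\kappa=2$ and
\begin{equation}
\ell=L,\qquad m=w,\qquad T=L^2,\qquad H=\tfrac12L^2w,
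\label{eq:reference}
\end{equation}
where
\[
L=\Gamma(4/3)=0.892979\ldots,\qquad w=\Gamma(2/3)/\Gamma(1/3)=0.505468\ldots
\]

\begin{proof}[Proof of Theorem \ref{thm:power}]
Let $n=q+1$ and $\lambda^n=n\sigma^2/2$. Then $r\to0$, $X\to\infty$, and
\[
\beta(x)=n\left|x+\lambda^{-1}\right|^q-n\lambda^{1-q}\left(x+\lambda^{-1}\right)\to n|x|^q .
\]
For large $\sigma$, the drift is uniformly bounded on $|x|\le1$ and is at least $n|x|^q/2$ elsewhere. By dominated convergence, $\ell,m,T,H$ tend to their power-law values, $N$ and $\delta$ tend to the power-law values of $\ell$ and $m$, and $Q\to0$. Equation \ref{eq:area} gives
\[
\frac{A}{A_{KL}}\to\frac{1-\frac{1}{\kappa(\kappa-1)}}{1+\frac1{\kappa-1}}=1-\frac1\kappa-\frac1{\kappa^2}.\qedhere
\]
\end{proof}

\subsection{Comparing spike-generating currents}

Equation \ref{eq:area} contains the ratios $T/\ell$ and $H/\ell$. Raising the drift lowers both $T$ and $\ell$, so comparing two drifts at equal voltage does not order these ratios. We compare them at equal values of $\ell(x)$ instead.

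Let $\beta$ be convex and strictly increasing on $[0,X)$, with $\beta(0)=0$ and $X\le\infty$. Then
\[
\beta(x)\ell(x)<\int_x^X\beta(y)e^{B(x)-B(y)}dy\le1 ,
\]
so $\ell'=\beta\ell-1<0$. Also $\ell(x)\to0$ as $x\to X$. We may therefore use $u=\ell(x)\in(0,\ell]$ as a coordinate. We call
\begin{equation}
\omega(u)=-\frac{dx}{du}=\frac1{1-u\beta}\ \ge1
\label{eq:profile}
\end{equation}
the \emph{profile} of the drift.

For any piecewise continuous $\omega\ge1$ on an interval $(0,U]$, define
\begin{align*}
G(z,u)&=\exp\left(-\int_z^u\frac{\omega(y)}{y}\,dy\right), &
m_\omega(u)&=\int_0^u\omega(z)\,G(z,u)\,dz,\\
T_\omega(u)&=\int_0^uz\,\omega(z)\,dz, &
H_\omega(u)&=\int_0^uz\,\omega(z)\bigl(m_\omega(u)-m_\omega(z)\bigr)dz .
\end{align*}
If $\omega$ is the profile of a drift, then $G(z,u)$ is the ratio of the values of $\int_x^Xe^{-B}$ at the points with coordinates $z$ and $u$. It follows that $m_\omega(\ell(x))=m(x)$, $T_\omega(\ell)=T$ and $H_\omega(\ell)=H$.

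Integration by parts gives $m_\omega(u)=u-\int_0^uG(z,u)\,dz$. Since $G(z,u)\le z/u$, the function $\epsilon(u)=1-m_\omega(u)/u$ satisfies
\begin{equation}
0\le\epsilon\le\tfrac12,\qquad m_\omega'=\omega\epsilon,\qquad H_\omega'=T_\omega\,\omega\epsilon .
\label{eq:eps}
\end{equation}
In particular $m_\omega$, $T_\omega$ and $H_\omega$ are nonnegative and nondecreasing in $u$. They are also monotone in the profile.

\begin{lemma}\label{lem:monotone}
If $1\le\omega_1\le\omega_2$ on $(0,U]$, then $m_{\omega_1}\le m_{\omega_2}$ and $T_{\omega_1}\le T_{\omega_2}$. If $T_{\omega_2}(U)<\infty$, then also $H_{\omega_1}(U)\le H_{\omega_2}(U)$.
\end{lemma}

\begin{proof}
The claim for $T$ is immediate, and the claim for $m$ follows from $m_\omega(u)=u-\int_0^uG$. For $H$, let $\eta=\omega_2-\omega_1$ and $\omega=\omega_1+\vartheta\eta$ with $0\le\vartheta\le1$. Using $G(y,u)=G(y,z)G(z,u)$, we obtain
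\[
\partial_\vartheta m_\omega(u)=\int_0^u\eta(z)\,\epsilon(z)\,G(z,u)\,dz\ \ge0,
\]
and hence
\begin{align*}
\partial_\vartheta H_\omega(U)={}&T_\omega(U)\,\partial_\vartheta m_\omega(U)\\
&+\int_0^U\eta(z)\left[z\bigl(m_\omega(U)-m_\omega(z)\bigr)-\epsilon(z)\int_z^Uu\,\omega(u)\,G(z,u)\,du\right]dz .
\end{align*}
By equation \ref{eq:eps},
\[
\frac{d}{du}\,\frac{\epsilon(u)}{u\,G(z,u)}=\frac{1-2\epsilon(u)}{u^2\,G(z,u)}\ge0 .
\]
So $\epsilon(z)\,u\,G(z,u)\le z\,\epsilon(u)$ for $u\ge z$. Multiplying by $\omega(u)$ and integrating over $u\in[z,U]$ shows that the square bracket is nonnegative. Both of its terms lie in $[0,zU]$, and $\int z\eta\,dz<\infty$, which justifies the differentiation and the change in the order of integration.
\end{proof}

To order two profiles we use a single-crossing argument, in the spirit of the convex ordering of \citet{vanZwet1964}.

\begin{lemma}\label{lem:cross}
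Let $\beta_1$ and $\beta_2$ be $C^1$ drifts as above, with $\beta_2$ defined on $[0,\infty)$. For $z$ in the range of $\beta_1$, let $d_i(z)$ be the slope of $\beta_i$ at the point where $\beta_i=z$. Suppose that either
\begin{enumerate}
\item[(a)] $d_1\ge d_2$ everywhere, or
\item[(b)] $\ell_1(0)=\ell_2(0)$, both slopes are positive at $0$, and for some $z_*\in[0,\infty]$ we have $d_1\le d_2$ below $z_*$ and $d_1\ge d_2$ above it.
\end{enumerate}
Then $\ell_1(0)\le\ell_2(0)$, and $\omega_1\le\omega_2$ on $(0,\ell_1(0)]$.
\end{lemma}

\begin{proof}
In case (a) set $z_*=0$. Let $x_i(z)$ be the point where $\beta_i=z$, and let $\Delta(z)=\ell_1(x_1(z))-\ell_2(x_2(z))$.

For $z\ge z_*$, the ordering of the slopes gives $\beta_1(x_1+y)\ge\beta_2(x_2+y)$ for all $y\ge0$ for which the left side is defined. Hence $\Delta(z)\le0$. For $z<z_*$,
\[
\Delta'=-\frac{1-z\ell_1}{d_1}+\frac{1-z\ell_2}{d_2}\le\frac{z\,\Delta}{d_2},\qquad\Delta(0)=0,
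\]
so again $\Delta\le0$.

Thus $\ell_1\le\ell_2$ at equal drift. Since $\ell_2$ decreases and $\beta_2$ increases, $\beta_1\le\beta_2$ at equal $u$. The claim follows from equation \ref{eq:profile}.
\end{proof}

\subsection{The contribution from above threshold}

From now on the model is admissible, and we choose
\[
\lambda^3=\frac{3\sigma^2(V_{th}-V_0)}{2|b'(V_0)|}.
\]
Write $-2a$ for the scaled resting potential. The condition on the reset becomes $0\le r\le5a/2$.

Factor the drift as $\beta(x)=\gamma(x)\,x(x+2a)$. Here $\gamma(x)$ is the second divided difference of $\beta$ at $-2a$, $0$ and $x$, so it is nondecreasing because $\beta''$ is. Our choice of $\lambda$ makes $\gamma(-2a)=3$. Therefore $\gamma(0)\ge3$, and
\begin{equation}
\beta(-z)\le3z(z-2a)\le3(z-a)_+^2\qquad\text{for all }z\ge0 .
\label{eq:below}
\end{equation}

\begin{lemma}\label{lem:above}
For an admissible model, $\ell\le L$, $m\le\min(w,2\ell/\pi)$, and
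\[
4m\le w+\tfrac74\ell,\qquad \frac T\ell\le Le^{a/L},\qquad
\frac{wT+4H}{\ell}\le Lw\max\left(3,\,2e^{a/L}\right).
\]
\end{lemma}

\begin{proof}
\emph{Comparison drifts.} First compare $\beta$ with the linear drift on $[0,\infty)$ that has the same $\ell$. Lemma \ref{lem:cross}(b) applies because $\beta$ is convex. For a linear drift $m=2\ell/\pi$, so Lemma \ref{lem:monotone} gives $m\le2\ell/\pi$.

Next choose $\gamma_*$ so that $\beta_*=\gamma_*x(x+2a)$ on $[0,\infty)$ has the same $\ell$ as $\beta$. Since $\beta\ge\gamma(0)x(x+2a)$ above threshold and $X<\infty$, we have $\gamma_*>\gamma(0)\ge3$. The difference $d(z)^2-d_*(z)^2$ of the squared slopes is negative at $z=0$. It is convex, because its derivative $2\beta''-4\gamma_*$ is nondecreasing. So Lemma \ref{lem:cross}(b) applies to $\beta$ and $\beta_*$. Moreover $d_*^2=4\gamma_*z+4a^2\gamma_*^2$, so Lemma \ref{lem:cross}(a) applies to $\beta_*$ and $\gamma_*x^2$. The profile of $\beta$ thus lies below that of $\gamma_*x^2$.

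Let $\zeta=(3/\gamma_*)^{1/3}<1$. Measuring $x$ in units of $\zeta$ turns $\gamma_*x^2$ into the reference drift $3x^2$, and turns $\ell,m,T,H$ into
\[
u_0=\ell/\zeta\le L,\qquad m/\zeta,\qquad T/\zeta^2,\qquad H/\zeta^3 .
\]
In particular $\ell\le L$. Computing $\ell$ from $\beta_*$ with $x=\zeta^2z$ gives
\begin{equation}
\frac{u_0}{\zeta}=\int_0^\infty e^{-\zeta^3z^3-3a\zeta z^2}dz\ge\int_0^\infty e^{-z^3-3az^2}dz\ge Le^{-a/L}.
\label{eq:jensen}
\end{equation}
The last step is Jensen's inequality, since $3z^2$ has mean $1/L$ under the density $e^{-z^3}/L$.

\emph{Extending the profile.} Let $\omega$ be the profile of $\beta$ in the new units, extended by $\omega=1$ on $(u_0,L]$. It lies below the reference profile. By Lemma \ref{lem:monotone} and equation \ref{eq:reference},
\[
m_\omega(L)\le w,\qquad T_\omega(L)=L^2-\Delta\ \text{ for some }\Delta\ge0,\qquad H_\omega(L)\le\tfrac12L^2w .
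\]
It follows that $m\le w$ and
\begin{equation}
T/\ell\le L^2\zeta/u_0\le Le^{a/L}.
\label{eq:Tbound}
\end{equation}

On $[u_0,L]$, equation \ref{eq:eps} gives $(um_\omega)'=u$. So $um_\omega-u^2/2$ is a constant $C$, with
\[
0\le C\le Lw-L^2/2<0.05267 .
\]
Hence $\epsilon=\frac12-C/u^2$ is nondecreasing there, and $\epsilon\ge\epsilon(u_0)\ge\epsilon_0$, where $\epsilon_0=1-2/\pi$.

\emph{The bound on $4m$.} We have $\ell m-\ell^2/2=\zeta^2C\le C$. For $0.6\le\ell\le L$ this gives
\[
4m-\tfrac74\ell\le\tfrac14\ell+0.2107/\ell<0.502<w .
\]
For $\ell\le0.6$ we have $4m-\frac74\ell\le(8/\pi-\frac74)\ell<0.48<w$.

\emph{The bound on $wT+4H$.} Let $u_1=\max(u_0,2L/3)$. On $[u_1,L]$ we have $T_\omega(u)=\frac12(L^2+u^2)-\Delta$ and $H_\omega'\ge\epsilon_0T_\omega$. Therefore
\[
wT_\omega(u_1)+4H_\omega(u_1)\le w\left(\frac{L^2+u_1^2}{2}-\Delta\right)+2L^2w-4\epsilon_0\int_{u_1}^L\left(\frac{L^2+u^2}{2}-\Delta\right)du .
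\]
The coefficient of $\Delta$ is at most $4\epsilon_0L/3-w<0$, so we may set $\Delta=0$. With $z=u_1/L\in[\frac23,1]$, the right side is then
\[
3Lw\,u_1+L^2(1-z)\left[\frac w2(5-z)-\frac{2\epsilon_0L}{3}(4+z+z^2)\right].
\]
The bracket decreases with $z$, and at $z=\frac23$ it is less than $1.096-1.105<0$. By monotonicity in $u$, we conclude that $wT_\omega(u_0)+4H_\omega(u_0)\le3Lw\,u_1$. Since $\zeta<1$,
\[
\frac{wT+4H}{\ell}\le\frac{\zeta}{u_0}\,3Lw\,u_1\le\max\left(3Lw,\ 2L^2w\,\frac{\zeta}{u_0}\right).
\]
Equation \ref{eq:jensen} completes the proof.
\end{proof}

\subsection{The contribution from below threshold}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Since $Q\ge0$, $H\ge0$ and $T>0$, equation \ref{eq:area} gives $A<2\delta=A_{KL}$. By the same equation, the lower bound is equivalent to
\begin{equation}
3N\delta-4Q>\frac{\delta T+4H}{\ell}.
\label{eq:goal}
\end{equation}

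We need several consequences of equation \ref{eq:below}. For $0\le z\le z'$ it gives
\begin{align}
B(-z')-B(-z)&\ge(3az'^2-z'^3)-(3az^2-z^3)\notag\\
&\ge(z'^2-z^2)(3a-z-z'),\label{eq:B1}\\
B(-z')-B(-z)&\ge-(z'-a)_+^3 .\label{eq:B2}
\end{align}
The first inequality shows that $P(\xi)e^{\xi^3}$ is nondecreasing. So $\delta$ is at least the mean of the density $e^{-\xi^3}/L$, that is, $\delta\ge w$. With Jensen's inequality and Lemma \ref{lem:above}, it also gives
\[
N\ge\int_0^\infty e^{3a\xi^2-\xi^3}d\xi\ge Le^{a/L}\ge T/\ell .
\]
Hence $\delta T/\ell\le wT/\ell+(\delta-w)N$, and equation \ref{eq:goal} will follow from
\begin{equation}
(2\delta+w)N-4Q>\frac{wT+4H}{\ell}.
\label{eq:goal2}
\end{equation}

Because $\rho\le3a$, equation \ref{eq:B1} shows that $B(-z)\ge0$ on $[0,\rho]$, so $I\le\rho$. It also shows that $B(-(\rho-z))\ge B(-z)$ for $z\le\rho/2$, so $J\le\rho I/2$. Using these facts, and then $4m-w\le\frac74\ell$ and $\ell\le L$, we find
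\begin{align*}
(2\delta+w)N-4Q
&=\int_0^\infty e^{B(-\xi)}\left[(2\xi+w)\left(1+\frac I\ell\right)-\frac{4(mI+J)}{\ell}\right]d\xi\\
&\ge\int_0^\infty e^{B(-\xi)}\left[2\xi+w-\frac{4m-w}{\ell}\,I+\frac{2I}{\ell}(\xi-\rho)\right]d\xi\\
&\ge\int_0^\infty e^{B(-\xi)}\left[w+\frac\xi4+\left(\frac74+\frac{2I}{L}\right)(\xi-r)_+\right]d\xi .
\end{align*}
Every term in the last integrand is nonnegative, so we may bound it pointwise. We have $e^{B(-\xi)}\ge e^{3a\xi^2-\xi^3}$. For $\xi\ge r$, equation \ref{eq:B2} gives $e^{B(-\xi)}\ge e^{-(\xi-a)_+^3}$ and $e^{B(-\xi)}I\ge r\,e^{-(\xi-a)_+^3}$. The left side of equation \ref{eq:goal2} is therefore at least $\Phi_1+\Phi_2$, where
\begin{align}
\Phi_1&=\int_0^\infty\left(w+\frac\xi4\right)e^{3a\xi^2-\xi^3}d\xi,\notag\\
\Phi_2&=\left(\frac74+\frac{2r}{L}\right)K(r-a),\qquad K(u)=\int_u^\infty(z-u)\,e^{-z_+^3}dz .
\label{eq:Phi}
\end{align}
These expressions involve only $a$ and $r$. In the appendix we show that
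\begin{equation}
\Phi_1+\Phi_2>Lw\max\left(3,\,2e^{a/L}\right)\qquad\text{for }a>0,\ 0\le r\le\tfrac52a .
\label{eq:final}
\end{equation}
Together with Lemma \ref{lem:above}, this proves equation \ref{eq:goal2}.
\end{proof}

\subsection{Two neurons that agree below threshold}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Both models have $\lambda^3=3\sigma^2/2$ and $a=1/2\lambda$. As $\sigma\to\infty$, we have $a\to0$, $r\to0$ and $X\to\infty$. The scaled drifts are
\[
\beta_1=3x(x+2a),\qquad\beta_2=\beta_1+3\lambda x_+^3 .
\]

The subthreshold density of model $i$ is proportional to
\[
e^{3a\xi^2-\xi^3}\,\frac{\ell_i+I(\xi)}{\ell_i+I(r)} .
\]
The fraction lies in $[0,1]$ and equals $1$ for $\xi\ge r$. So the two densities coincide when $r=0$. In every case both converge in total variation to $e^{-\xi^3}/L$, and $\delta_i\to w$.

For the first model, the proof of Theorem \ref{thm:power} with $q=2$ gives $\ell_1\to L$, $m_1\to w$ and $A_1\to w/2$.

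For the second, $\ell_2\le\int_0^\infty e^{-3\lambda x^4/4}dx\to0$, and so $m_2\le2\ell_2/\pi\to0$. The scale $\zeta$ in the proof of Lemma \ref{lem:above} must also tend to zero, because $\beta_*$ has $\ell=\ell_2$ and $a$ is bounded. The first integral in equation \ref{eq:jensen} then diverges. By equation \ref{eq:Tbound}, $T/\ell\to0$, and hence $H/\ell\le mT/\ell\to0$. Finally, $Q\le(m+r)N$ and $N\ge L$. Equation \ref{eq:area} gives $A_2\to2w$.

This proves the stated limits for the areas. For the amplitudes, $S_2/S_1=\ell_1/\ell_2\to\infty$. The ratio of the effective decay rates diverges as well.

For (i), take $V_r=1$. A subthreshold rule receives the same input from both models and makes the same prediction for them. Its spread is therefore at least the ratio of the two true values, for every $\sigma>1$.

For (ii), the laws of the samples under the two models become arbitrarily close in total variation. For large $\sigma$, the two events $A'\in[A_i/c_2,A_i/c_1]$ must then have an outcome in common. This forces $c_2/c_1\ge A_2/A_1\to4$. The same argument applies to $S$ and to $S/A$.
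\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gain}]
By Lemma \ref{lem:exact}, $\sigma^2\partial_\mu\ln R=A+2m$. We have shown that $0<2m\le2w\le2\delta<4A$. In the two models above, $2m/A$ tends to $4$ and to $0$.
\end{proof}

\subsection{The energy criterion}

Take $f(v)=\bigl((v-1+h)_+/h\bigr)^3$ with $0<h<1$, $V_r=1$ and $V_s=2$. This model is admissible, with $V_0=0$ and $V_{th}=1$.

Fix $\sigma$ and let $h\to0$. Below threshold $0\le F\le h/4$, so $p_-$ converges, with all its moments, to the density proportional to $e^{-v^2/\sigma^2}$ on $v<1$. The energy criterion is a least-squares fit to $F$. It therefore gives $k_\sigma\to1$ and $c_\sigma\to0$, and its predicted area tends to $2$ whatever the value of $\sigma$.

In the same limit, $A_{KL}$ tends to a finite value that grows without bound as $\sigma$ increases. By Theorem \ref{thm:four}, the true area is within a factor of four of $A_{KL}$. The energy criterion thus has infinite spread.

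\section{Discussion}

For admissible neurons, the mean subthreshold distance to threshold fixes the area of the last-crossing STA to within a factor of four. In the worst case, knowing the whole subthreshold nonlinearity and the whole subthreshold distribution adds nothing to this. Halving the $D_{KL}$ prediction gives an estimate that is always within a factor of two of the truth, and no subthreshold rule has a better uniform guarantee.

\citet{Famulare2009} attributed the overshoot of the $D_{KL}$ criterion for the QIF to the weight that it gives to the reset, and concluded that the STA of this model is governed mainly by its subthreshold nonlinearity. In the limit of strong noise and tall spikes, equation \ref{eq:area} points to a different mechanism. The reset term $Q$ vanishes. The neuron spends half of its time above threshold, which halves the area. The term $H$ halves it again. The factor of four is a limiting value and should not be expected at the finite parameters of their simulations. Theorem \ref{thm:four} does apply at those parameters, and shows that the area is overestimated for both of their models.

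The amplitude behaves differently from the area. In the original units, Lemma \ref{lem:exact} gives
\[
S=\sigma^2\Big/\int_{V_{th}}^{V_s}\exp\left(-\frac2{\sigma^2}\int_{V_{th}}^vb\right)dv ,
\]
which involves only the dynamics \emph{above} threshold. Timing spikes at the dynamical threshold therefore does not remove the influence of the spike-generating current on the STA.

Our results have limits. First, some restriction on the reset is needed. If $V_r\to-\infty$ in the QIF, the density in equation \ref{eq:p} develops a tail proportional to $x^{-2}$, so $A_{KL}$ diverges while equation \ref{eq:area2} stays bounded. We do not claim that the range of resets in equation \ref{eq:admissible} is the largest possible. Second, when $V_r<V_{th}$, the exact logarithmic slope of $p_-$ at threshold reveals $\ell$. This is why Theorem \ref{thm:lower}(ii) concerns finitely many samples. An improved linearization could draw on that slope, or on information from above threshold such as the firing rate. Third, we have bounded the area and not the full time course of the STA, and only for one-dimensional models. Whether a similar guarantee holds in the presence of adaptation currents remains open.

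\appendix
\section*{Appendix: The inequality for the reference integrals}

We prove equation \ref{eq:final}. Expanding $e^{3a\xi^2}$ in equation \ref{eq:Phi} gives a series with positive terms:
\begin{align}
\Phi_1&=\sum_{k\ge0}\frac{3^{k-1}a^k}{k!}\left[w\,\Gamma\!\left(\frac{2k+1}3\right)+\frac14\,\Gamma\!\left(\frac{2k+2}3\right)\right]\notag\\
&\ge\tfrac54Lw+0.728\,a+1.059\,a^2+1.466\,a^3+1.918\,a^4 .
\label{eq:series}
\end{align}
Here $Lw=0.451372\ldots$

\emph{The case $a\ge0.55$.} The function $\Phi_1$ is log-convex in $a$. Its logarithmic derivative at $0$ is $(w+L/4)/(\frac54Lw)>1.29>1/L$, so $\Phi_1e^{-a/L}$ is increasing. At $a=0.55$, equation \ref{eq:series} gives $\Phi_1>1.70$, whereas $3Lw<2Lw\,e^{a/L}<1.672$. Since $\Phi_2\ge0$, equation \ref{eq:final} holds for all $a\ge0.55$.

\emph{The case $0<a\le0.55$.} The function $K$ is log-concave, because it is an iterated tail integral of the log-concave function $e^{-z_+^3}$. So $K/|K'|$ is nonincreasing. For $u\le0$ we have $K(u)=Lw-Lu+u^2/2$. Thus, for all $u\ge-0.55$,
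\[
\frac{K(u)}{|K'(u)|}\le\frac{Lw+0.55L+0.55^2/2}{L+0.55}<0.76<\frac{7L}8 .
\]
It follows that $\Phi_2$ decreases with $r$, and we may take $r=5a/2$.

For $u\ge0$, the bound $e^{-z^3}\ge1-z^3$ gives
\[
K(u)=Lw-Lu+\int_0^u(u-z)\,e^{-z^3}dz\ge Lw-Lu+\frac{u^2}2-\frac{u^5}{20}.
\]
Put $u=3a/2$, and use $a\le0.55$ in the contribution of the last term. Then
\[
\Phi_2\ge\tfrac74Lw+0.183\,a-5.532\,a^2+6.299\,a^3-1.01\,a^4 .
\]
Adding equation \ref{eq:series} gives
\[
\Phi_1+\Phi_2\ge3Lw+a\left(0.91-4.48\,a+7.76\,a^2\right).
\]
The quadratic in parentheses has negative discriminant, so $\Phi_1+\Phi_2>3Lw$.

By convexity, $2Lw\,e^{a/L}\le2Lw+1.40\,a$ on $[0,0.55]$. Therefore
\[
\Phi_1+\Phi_2-2Lw\,e^{a/L}\ge0.451-0.49\,a-4.48\,a^2+7.76\,a^3 .
\]
On $a\ge0$, this cubic has its minimum at $a=0.4334\ldots$, where it exceeds $0.028$. This completes the proof.

\begin{thebibliography}{99}

\bibitem[Az\'ema(1972)]{Azema1972}
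Az\'ema, J. (1972). Quelques applications de la th\'eorie g\'en\'erale des processus. I. \emph{Inventiones Mathematicae}, 18, 293--336.

\bibitem[Badel et~al.(2008)]{Badel2008}
Badel, L., Gerstner, W., and Richardson, M.~J.~E. (2008). Spike-triggered averages for passive and resonant neurons receiving filtered excitatory and inhibitory synaptic drive. \emph{Physical Review E}, 78, 011914.

\bibitem[Famulare and Fairhall(2009)]{Famulare2009}
Famulare, M., and Fairhall, A. (2009). Feature selection in simple neurons: how coding depends on spiking dynamics. arXiv:0902.2020.

\bibitem[Famulare and Fairhall(2011)]{Famulare2011}
Famulare, M., and Fairhall, A. (2011). Adaptive probabilistic neural coding from deterministic spiking neurons: analysis from first principles. arXiv:1111.0097.

\bibitem[Fourcaud-Trocm\'e et~al.(2003)]{Fourcaud2003}
Fourcaud-Trocm\'e, N., Hansel, D., van Vreeswijk, C., and Brunel, N. (2003). How spike generation mechanisms determine the neuronal response to fluctuating inputs. \emph{Journal of Neuroscience}, 23, 11628--11640.

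\bibitem[Hong et~al.(2008)]{Hong2008}
Hong, S., Lundstrom, B.~N., and Fairhall, A.~L. (2008). Intrinsic gain modulation and adaptive neural coding. arXiv:0805.2796.

\bibitem[Lindner(2022)]{Lindner2022}
Lindner, B. (2022). Fluctuation-dissipation relations for spiking neurons. arXiv:2204.00549.

\bibitem[Nikeghbali(2006)]{Nikeghbali2006}
Nikeghbali, A. (2006). An essay on the general theory of stochastic processes. \emph{Probability Surveys}, 3, 345--412.

\bibitem[Ostojic and Brunel(2011)]{Ostojic2011}
Ostojic, S., and Brunel, N. (2011). From spiking neuron models to linear-nonlinear models. \emph{PLoS Computational Biology}, 7, e1001056.

\bibitem[Paninski(2006)]{Paninski2006}
Paninski, L. (2006). The spike-triggered average of the integrate-and-fire cell driven by Gaussian white noise. \emph{Neural Computation}, 18, 2592--2616.

\bibitem[Richardson(2007)]{Richardson2007}
Richardson, M.~J.~E. (2007). Firing-rate response of linear and nonlinear integrate-and-fire neurons to modulated current-based and conductance-based synaptic drive. \emph{Physical Review E}, 76, 021919.

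\bibitem[van Zwet(1964)]{vanZwet1964}
van Zwet, W.~R. (1964). \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam.

\end{thebibliography}

\end{document}
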